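\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}\newcommand{\Pb}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}\newcommand{\cF}{\mathcal F}\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}\newcommand{\KL}{\mathrm{KL}}\newcommand{\dec}{\mathrm{dec}}
\newcommand{\kinf}{\mathcal K_{\inf}}\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Change of Measure Is Exact:\\ Optimal Regret Tails for General Bandit Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many guarantees for bandit policies state that, for every $\delta$, the regret exceeds $R+\log(1/\delta)/\lambda$ with probability at most $\delta$. We determine the smallest possible $R$, including its leading constant, for every compact model, whether parametric or not and whether structured or not. It equals $T\,\dec(\lambda)+o(T)$, where $\dec$ is a decision-estimation coefficient built from the divergence of the Lai--Robbins bound. More generally, a family of convex, instance-dependent rate functions for the regret is achievable if and only if no change of measure to i.i.d.\ arms rules it out. For convex models we prove a finite-time version whose remainder, of order $\log K\log T/\lambda$, does not depend on the size of the model. Finally, for arms from any compact convex family, we show that the minimax regret at one confidence level is given by a modulus of the function $\kinf$, with constant one as $K\to\infty$ and $\delta\to0$. For $\delta=1/T$, the policy attaining it is also asymptotically optimal.
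\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a policy pulls an arm $A_t\in[K]$ at each round and observes $X_t\sim\nu_{A_t}$. The instance $\nu=(\nu_1,\dots,\nu_K)$ is unknown, but belongs to a known \emph{model} $\cM$. Let $\mu_k(\nu)$ be the mean reward of arm $k$, let $\mu^\star=\max_k\mu_k$, and let $\Delta_k=\mu^\star-\mu_k$. If $N_k(T)$ counts the pulls of arm $k$ in $T$ rounds, the regret is the random variable
\[R_T=\sum_{k=1}^K\Delta_k(\nu)N_k(T).\]
At a fixed instance of an unstructured model $\cM=\cF^K$ there is an exact theory. By a change of measure, Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that uniformly efficient policies satisfy, for each sub-optimal arm,
\begin{equation}\label{eq:BK}
\liminf_{T\to\infty}\frac{\E[N_k(T)]}{\log T}\ge\frac1{\kinf(\nu_k,\mu^\star)},\qquad
\kinf(F,y)=\inf\{\KL(F,G):G\in\cF,\ \mu_G>y\}.
\end{equation}
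Baudry, Suzuki and Honda (2023) isolated properties of $\cF$ under which randomized policies match \eqref{eq:BK}, and Ramdas (2026) characterized the families on which it can be matched. Baudry et al.\ also asked for a comparably general treatment of the \emph{worst-case} regret. We show that, for high-probability guarantees, the worst case has an exact theory too, and that the same change of measure determines it.

\paragraph{Models} Observations lie in a Polish space $\cX$, and the reward is a fixed measurable function of the observation. This allows side observations, or trajectories of an episodic decision process. We call $\cM$ \emph{compact} if it is weakly compact and each $\mu_k$ is finite and continuous on it. We call it \emph{convex} if it is closed under arm-wise mixtures $(1-\tau)\nu+\tau\nu'$. We use the same terms for a family $\cF$. No product structure, dominating measure or concentration inequality is assumed.

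\subsection{Worst-case guarantees and regret tails}

Policies that match \eqref{eq:BK} and have expected regret $O(\sqrt{KT})$ are known for exponential families (M\'enard and Garivier, 2017) and for bounded rewards (Garivier et al., 2022).

The closest work to ours is the theory of the \emph{decision-estimation coefficient} (DEC) of Foster et al.\ (2021), refined by Foster et al.\ (2023) and Chen et al.\ (2024). It bounds the minimax regret of a general model from both sides, using the Hellinger distance. Foster et al.\ (2022) obtain high-probability bounds for convexified models, with $\log K$ in place of the estimation complexity. In all these results the upper and lower bounds differ at least by constant factors. The information ratio of Russo and Van Roy (2016) gives related upper bounds.

For the distribution of the regret, Simchi-Levi et al.\ (2022, 2023) find the optimal orders of the tail exponents under sub-Gaussian noise, and Bongole et al.\ (2025) give lower bounds on minimax quantiles. Fan and Glynn (2025), Panda and Agrawal (2026) and Gupta et al.\ (2026) study tail exponents at a fixed unstructured instance, for policies with small expected regret. We are not aware of an earlier exact characterization for general models.

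\subsection{Performance metrics}

For $\lambda>0$, the \emph{minimax entropic regret} is
\[\cR_\lambda(T)=\inf_\pi\sup_{\nu\in\cM}\frac1\lambda\log\E^\pi_\nu\big[e^{\lambda R_T}\big].\]
It is essentially the smallest $R\ge0$ for which some policy guarantees
\begin{equation}\label{eq:hp}
\forall\nu\in\cM,\ \forall\delta\in(0,1):\qquad\Pb_\nu\big(R_T>R+\log(1/\delta)/\lambda\big)\le\delta .
\end{equation}
Indeed, Markov's inequality gives \eqref{eq:hp} for every $R>\cR_\lambda(T)$. Conversely, integrating \eqref{eq:hp} gives $\cR_\lambda(T)\le R+\log(1+\lambda DT)/\lambda$, where $D$ is the largest gap in the model. The usual bounds for DEC-based algorithms have the form \eqref{eq:hp}.

We also consider the \emph{minimax quantile} $\cQ_\delta(T)$. It is the infimum of the $r$ for which some policy satisfies $\sup_\nu\Pb_\nu(R_T>r)\le\delta$.

\subsection{Outline and contributions}

The standard way to prove that a guarantee is impossible is to pretend that the arms are i.i.d.\ with other laws $Q_1,\dots,Q_K$. An unlucky sample path has more freedom: its apparent law can drift over time and react to the policy. This leads to the following question.

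\begin{center}\emph{If no i.i.d.\ change of measure refutes a regret guarantee, does some policy achieve it?}\end{center}

Section~\ref{sec:prelim} introduces our notation and policies. In Section~\ref{sec:results} we prove that, on the exponential scale, the answer is yes for every compact model and every convex criterion (Theorem~\ref{th:main}). In particular $\cR_\lambda(T)/T$ converges to
\begin{equation}\label{eq:dec}
\dec(\lambda)=\sup_{Q_1,\dots,Q_K}\ \inf_{p\in\Sigma_K}\ \sup_{\nu\in\cM}\ \sum_{k=1}^Kp_k\Big(\Delta_k(\nu)-\frac1\lambda\KL(Q_k,\nu_k)\Big),
\end{equation}
where $\Sigma_K$ is the probability simplex. This is a DEC in which the reference laws are arbitrary and form the first argument of the divergence. Theorem~\ref{th:finite} is a finite-time version, which lets $\lambda$ vanish with $T$.

Section~\ref{sec:app} evaluates \eqref{eq:dec} in examples. Section~\ref{sec:quantile} determines the minimax quantile for compact convex families with many arms, and returns to the question of Baudry et al. The longer proofs are in the appendices.

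\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and terminology}

Let $\cP$ be the set of laws on $\cX$. We assume $K\ge2$ and $D=\max_{\nu,k}\Delta_k(\nu)>0$. For $p\in\Sigma_K$ and $Q\in\cP^K$, write
\[\Delta(p,\nu)=\sum_kp_k\Delta_k(\nu),\qquad\KL_p(Q,\nu)=\sum_kp_k\KL(Q_k,\nu_k),\]
with $0\cdot\infty=0$. The function $\dec$ is non-decreasing, and choosing $Q\in\cM$ shows that it is non-negative.

For a prior $w$ on instances $(\nu^\theta)_{\theta\in\Theta}$, let
\[U_k(w)=\inf_{Q\in\cP}\int\KL(Q,\nu^\theta_k)\,dw(\theta).\]
This is the umlaut information of Girardi et al.\ (2025). If $w$ has finite support and $\nu_k^\theta$ has density $f_\theta$, the best $Q$ is the normalized geometric mean, so that
\begin{equation}\label{eq:geo}
U_k(w)=-\log\int\prod_\theta f_\theta^{\,w(\theta)} .
\end{equation}
For bounded costs $c(\theta)\in\R^K$ and any prior $w$,
\begin{equation}\label{eq:weak}
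\min_k\Big\{\int c_k\,dw-U_k(w)\Big\}\le\sup_Q\inf_p\sup_\theta\big\{p\cdot c(\theta)-\KL_p(Q,\nu^\theta)\big\}.
\end{equation}
To see this, take each $Q_k$ nearly optimal in $U_k(w)$ and bound the supremum over $\theta$ from below by the average under $w$.

We use three classical facts.
\begin{itemize}
\item[(F1)] $\KL(P,P')=\sup_\psi\{\E_P\psi-\log\E_{P'}e^\psi\}$, over bounded measurable or bounded continuous $\psi$. The divergence is jointly convex and weakly lower semicontinuous (Dupuis and Ellis, 1997, Lemma 1.4.3). Also $\KL(P,P')\ge P(E)\log(1/P'(E))-\log2$ for every event $E$.
\item[(F2)] For a fixed policy, the laws of $T$ rounds satisfy $\KL(\Pb_Q,\Pb_\nu)=\sum_k\E_Q[N_k(T)]\KL(Q_k,\nu_k)$ (Lattimore and Szepesv\'ari, 2020a, Lemma 15.1).
\item[(F3)] (Fan, 1953.) Let $f(x,y)$ be real-valued, continuous in $x$ on a compact Hausdorff space, and convex in $y$ on a convex set. Suppose that for all $x_1,x_2$ and $t\in[0,1]$, some $x$ satisfies $f(x,\cdot)\ge tf(x_1,\cdot)+(1-t)f(x_2,\cdot)$. Then $\inf_y\max_xf=\max_x\inf_yf$.
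\end{itemize}

\subsection{The policies under study}\label{sec:policies}

\paragraph{Tilted posterior policy} The inputs are a rate $\eta$ and a finite set $\Theta_0$ of hypotheses. Each hypothesis specifies costs $c_k(\theta)$ and positive probability mass functions $\nu_k^\theta$ on a finite alphabet. At round $t$ the policy computes
\[w_t(\theta)\propto\prod_{s<t}\Big(e^{c_{A_s}(\theta)}\nu^\theta_{A_s}(X_s)\Big)^{\eta},\qquad
A_t\in\arg\min_k\Big\{\int c_k\,dw_t-U_k(w_t)\Big\}.\]
For $c_k=\lambda\Delta_k$, the weights favor plausible instances under which the policy has already accumulated a large regret. The selection rule is an additive form of information-directed sampling (Russo and Van Roy, 2018). Other tilted posteriors appear in Zhang (2022) and Xu and Zeevi (2023).

\paragraph{Betting policy} This randomized policy keeps one weight for each of $J$ pieces $\cM_1,\dots,\cM_J$ covering $\cM$, starting from uniform weights. Its parameters are $\eta$, $\lambda_1$ and $v$. Given weights $w$, it selects $p\in\Sigma_K$, positive functions $g_i(k,x)$ and numbers $c_i$ such that
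\begin{align}
&\textstyle\sum_iw_i\,g_i(k,x)^{-\eta}\le1&&\text{for all $x$ and all $k$ with $p_k>0$},\label{eq:B1}\\
&\textstyle\lambda_1\Delta(p,\nu)+\sum_kp_k\int g_i(k,\cdot)\,d\nu_k-1\le c_i&&\text{for all $i$ and all $\nu\in\cM_i$},\label{eq:B2}\\
&\textstyle\sum_iw_i\,e^{\eta c_i}\le e^{\eta v}.\label{eq:B3}
\end{align}
It then draws $A_t\sim p$, multiplies $w_i$ by $(e^{c_i}/g_i(A_t,X_t))^{\eta/2}$, and renormalizes. The idea of choosing sampling probabilities and estimators jointly is due to Lattimore and Szepesv\'ari (2020b). Foster et al.\ (2022) adapted it to exponential moments.

\section{Theoretical results: exact regret tails}\label{sec:results}

\subsection{Compact models}

For a criterion $\Phi:\cM\times\Sigma_K\to\R$, and with $N(T)=(N_k(T))_k$, define
\begin{align*}
V_T(\Phi)&=\frac1T\inf_\pi\sup_{\nu\in\cM}\log\E_\nu^\pi\exp\big(T\,\Phi(\nu,N(T)/T)\big),\\
V(\Phi)&=\sup_{Q\in\cP^K}\inf_{p\in\Sigma_K}\sup_{\nu\in\cM}\big\{\Phi(\nu,p)-\KL_p(Q,\nu)\big\}.
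\end{align*}
In $V(\Phi)$, the allocation $p$ is chosen by an oracle that knows in advance what the samples of every arm will look like. Our main result says that this knowledge is worth nothing on the exponential scale.

\begin{theorem}\label{th:main}
Let $\cM$ be compact, and let $\Phi$ be jointly continuous and convex in $p$. Then $V_T(\Phi)\ge V(\Phi)$ for every $T$, and $\lim_{T\to\infty}V_T(\Phi)=V(\Phi)$. In particular, for every $\lambda>0$,
\begin{equation}\label{eq:dual}
\lim_{T\to\infty}\frac{\cR_\lambda(T)}T=\dec(\lambda)=\sup_w\min_k\Big\{\int\Delta_k\,dw-\frac{U_k(w)}\lambda\Big\},
\end{equation}
where $w$ ranges over the Borel priors on $\cM$.
\end{theorem}

\begin{proof}[Proof of the lower bound]
This half is the classical argument. Fix a policy and $Q$, and let $p=\E_Q[N(T)]/T$. For every $\nu$, (F1), (F2) and Jensen's inequality give
\[\tfrac1T\log\E_\nu e^{T\Phi(\nu,N(T)/T)}\ge\E_Q\Phi(\nu,N(T)/T)-\KL_p(Q,\nu)\ge\Phi(\nu,p)-\KL_p(Q,\nu).\qedhere\]
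\end{proof}

The upper bound is proved in Appendix~\ref{app:main}. We write the exponential moment as a sum over observation sequences. The logarithm of each term is a cumulative cost plus a log-likelihood. Exponential weights control this quantity on every sequence and for all hypotheses at once, as in approachability (Blackwell, 1956). Summing over the sequences then produces the geometric means in \eqref{eq:geo}, with no loss in the constant.

The theorem also describes which instance-dependent tails can hold together. Call $I:\cM\times[0,D]\to[0,\infty)$ \emph{achievable} if there are policies $\pi_T$ and numbers $\xi_T\to0$ such that
\[\forall T,\nu,r:\qquad\Pb^{\pi_T}_\nu(R_T\ge rT)\le\exp\big(-T(I(\nu,r)-\xi_T)\big).\]

\begin{corollary}\label{cor:tails}
Let $\cM$ be compact. Let $I$ be continuous, and convex and non-decreasing in $r$. Then $I$ is achievable if and only if
\begin{equation}\label{eq:test}
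\forall Q\in\cP^K:\qquad\inf_p\sup_{\nu\in\cM}\big\{I(\nu,\Delta(p,\nu))-\KL_p(Q,\nu)\big\}\le0 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\Phi(\nu,p)=I(\nu,\Delta(p,\nu))$, so that \eqref{eq:test} reads $V(\Phi)\le0$. If it holds, Theorem~\ref{th:main} and Markov's inequality show that $I$ is achievable. Conversely, suppose $I$ is achievable. Under each instance $R_T$ takes at most $(T+1)^K$ values, so $\E_\nu e^{T\Phi}\le(T+1)^Ke^{T\xi_T}$. Hence $V(\Phi)=\lim_TV_T(\Phi)\le0$.
\end{proof}

\subsection{A finite-time bound}

Theorem~\ref{th:main} keeps $\lambda$ fixed and gives no rate. The next result covers small $\lambda$, and hence sub-linear regret.

\begin{theorem}\label{th:finite}
Assume one of the following.
\begin{itemize}
\item[(a)] $\cM$ is compact and convex. In this case set $J=K$ and $B=\log T$.
\item[(b)] $\cM$ has $J$ elements, and $\nu_k\le e^B\nu_k'$ for all $\nu,\nu'\in\cM$ and all $k$.
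\end{itemize}
Then, for all $T\ge1$, $0<\epsilon\le1/10$ and $0<\lambda\le\epsilon^2/D$,
\[T\,\dec(\lambda)\ \le\ \cR_\lambda(T)\ \le\ (1+3\epsilon)\,T\,\dec\big((1+9\epsilon)\lambda\big)+\frac{(2+B)\log J}{\epsilon\lambda}+4D .\]
The betting policy satisfies the upper bound.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. In case (a), no dimension or covering number of $\cM$ appears. Suppose, for example, that $\dec$ is regularly varying at $0$, that $\lambda_T\to0$, and that $\lambda_TT\,\dec(\lambda_T)/\log T\to\infty$. Letting $T\to\infty$ and then $\epsilon\to0$ gives
\[\cR_{\lambda_T}(T)=(1+o(1))\,T\,\dec(\lambda_T).\]
When $\dec(\lambda)$ is of order $\lambda$, this covers all regret scales strictly between $\sqrt{T\log T}$ and $T$.

\subsection{Discussion: the criterion must be convex}\label{sec:counter}

Oracle bounds similar to $V(\Phi)$ arise in fixed-budget best-arm identification. There, Komiyama et al.\ (2022) use a multi-stage game to obtain a matching algorithm. The following example shows that a single stage does not suffice for non-convex criteria in our setting.

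Let $\cM=\{\nu,\nu'\}$, with unit-variance Gaussian arms of means $(1,-1)$ and $(-1,1)$. Let $I(r)=\min(r,1/2)$ for both instances. For all $Q$ and $p$, \eqref{eq:geo} gives $\KL_p(Q,\nu)+\KL_p(Q,\nu')\ge1$. If $\KL(Q_1,\nu'_1)\ge1/2$, then $p=(1,0)$ satisfies \eqref{eq:test}. If $\KL(Q_2,\nu_2)\ge1/2$, then $p=(0,1)$ does. Otherwise all four divergences are finite, and some intermediate $p$ has $\KL_p(Q,\nu)=\KL_p(Q,\nu')\ge1/2$. So \eqref{eq:test} holds.

Now run any policy for $T/2$ rounds on two $\mathcal N(0,1)$ arms, with $T$ even. One of the arms receives at least $T/4$ pulls with probability at least $1/2$. Consider the instance of $\cM$ in which this arm is sub-optimal. Its log-likelihood ratio over these rounds has law $\mathcal N(-T/4,T/2)$, so it exceeds $-T/4-\sqrt{2T}$ with probability at least $3/4$. Under that instance, $\Pb(R_T\ge T/2)\ge\frac14e^{-T/4-\sqrt{2T}}$. Since $I(1/2)=1/2$, the function $I$ is not achievable.

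\section{Applications of Theorem~\ref{th:main}}\label{sec:app}

\subsection{Structured Gaussian models}

Let $H\subset\R^K$ be a closed cone, and let $\cM$ consist of the instances $\nu_k=\mathcal N(\theta_k,1)$ with $\theta\in H\cap[-1,1]^K$. Linear, sparse, low-rank and unimodal bandits have this form. Define
\[\Gamma=\sup_w\min_{p\in\Sigma_K}\frac{\big(\sum_kp_k\E_w[\Delta_k]\big)^2}{\sum_kp_k\Var_w(\theta_k)}\in[0,\infty],\]
with $0/0=0$. This is a variance form of the worst-case information ratio. It is normally used to prove upper bounds, and here it is exact.

\begin{proposition}\label{prop:gauss}
For these models,
\[\lim_{\lambda\to0}\lim_{T\to\infty}\frac{2}{\lambda^2T}\inf_\pi\sup_\nu\log\E_\nu^\pi e^{\lambda R_T}=\Gamma .\]
If $H$ is a linear space of dimension $q\ge2$ containing the constant vectors, then $\dec(\lambda)=(q-1)\lambda/2$ for all $\lambda\le1/(q-1)$.
\end{proposition}

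Thus, for a linear bandit with an intercept, the answer depends neither on the features nor on the number of arms.

\begin{proof}
We have $U_k(w)=\Var_w(\theta_k)/2$. Write $a(p)=\sum_kp_k\E_w\Delta_k$ and $b(p)=\sum_kp_k\Var_w\theta_k$. Since $a-b/(2\lambda)\le\lambda a^2/(2b)$, \eqref{eq:dual} gives $\dec(\lambda)\le\lambda\Gamma/2$. Conversely, scaling a prior by a factor $t\lambda\le1$ gives $\dec(\lambda)/\lambda\ge\min_p\{ta(p)-t^2b(p)/2\}$. By the minimax theorem, the supremum of the right side over $t\ge0$ is $\min_pa^2/(2b)$. Hence $\dec(\lambda)/\lambda\to\Gamma/2$.

Now let $H$ be linear. The upper bound follows Russo and Van Roy (2016). Given $w$, let $p$ be the law of the best arm $k^\star$. In $L^2(p)$, choose an orthonormal basis $1,\psi_1,\dots,\psi_r$ of the restriction of $H$, so that $r\le q-1$. Write $\theta=\beta_0+\sum_i\beta_i\psi_i$ on the support of $p$. Then
\[a(p)=\sum_{i=1}^r\mathrm{Cov}\big(\beta_i,\psi_i(k^\star)\big)\le\sum_{i=1}^r\Big(\frac{\Var\beta_i}{2\lambda}+\frac\lambda2\Big)\le\frac{b(p)}{2\lambda}+\frac{(q-1)\lambda}2 .\]
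For the lower bound, the theorem of Kiefer and Wolfowitz (1960) gives $p\in\Sigma_K$ and a basis $1,\psi_1,\dots,\psi_{q-1}$ of $H$, orthonormal in $L^2(p)$, with $\sum_i\psi_i(k)^2\le q-1$ for every $k$. Draw $j\sim p$ and set $\theta=\lambda\sum_i\psi_i(j)\psi_i$. Then $|\theta_k|\le1$, $\E\theta_k=0$ and $\Var\theta_k\le\lambda^2(q-1)$. Moreover $\E\max_k\theta_k\ge\E\theta_j=\lambda(q-1)$. Inserting this prior in \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Unstructured families}

Theorem~\ref{th:main} applies to the families of Baudry et al.\ (2023), once their parameters or means are restricted to compact sets and their moment constraints are closed. Two of these families are also convex, so Theorem~\ref{th:finite} applies to them: the laws on a bounded interval, and $\{F:\E_Fh(|X|)\le C\}$ for a convex superlinear $h$. For convex families, two laws per arm suffice to compute $\dec$. Let $C_u(G,F)=-\log\int(dG)^u(dF)^{1-u}$ for $0<u<1$, and let $C_0=C_1=0$.

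\begin{proposition}
If $\cM=\cF^K$ with $\cF$ compact and convex, then
\[\dec(\lambda)=\sup_{u\in\Sigma_K,\ F_k,G_k\in\cF}\ \min_k\Big\{\sum_ju_j\mu_{G_j}-u_k\mu_{G_k}-(1-u_k)\mu_{F_k}-\frac{C_{u_k}(G_k,F_k)}\lambda\Big\}.\]
\end{proposition}

\begin{proof}
Given a prior, let $u$ be the law of the best arm $k^\star$. Let $G_k$ and $F_k$ be the averages of $\nu_k$ given $k^\star=k$ and given $k^\star\ne k$. The terms involving means then add up to $\E\Delta_k$, and $U_k\ge C_{u_k}(G_k,F_k)$ by convexity of $\KL$. Conversely, given $(u,F,G)$, put mass $u_j$ on the instance with $G_j$ on arm $j$ and $F_k$ on every other arm $k$. Then $U_k=C_{u_k}(G_k,F_k)$, and $\E\Delta_k$ is at least the sum of the mean terms. Apply \eqref{eq:dual}.
\end{proof}

\section{An index policy for convex families}\label{sec:quantile}

A single quantile is not a convex criterion, so Theorem~\ref{th:main} does not cover it. With many unstructured arms, the i.i.d.\ change of measure is nevertheless exact. Let $\cM=\cF^K$, where $\cF$ is a compact convex family on $\R$ with largest mean $\mu^+$. Define
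\[\omega(x)=\sup\{\mu_G-\mu_F:\ F,G\in\cF,\ \KL(F,G)\le x\}.\]
This function is concave and non-decreasing. It is a generalized inverse of $\Delta\mapsto\inf_F\kinf(F,\mu_F+\Delta)$.

A \emph{score} is a pair $(\phi,b)$, with $\phi$ bounded and continuous and $b>0$, such that $\E_Ge^{(\mu_G-\phi(X))/b}\le1$ for all $G\in\cF$. Given scores $(\phi_i,b_i)_{i\ge0}$, the policy first pulls each arm once. It then pulls an arm of largest index, where an arm with samples $X_{k,1},\dots,X_{k,n}$ has index
\begin{equation}\label{eq:index}
\min_{0\le i\le T}\ \frac1n\Big(\sum_{s=1}^n\phi_i(X_{k,s})+b_i\ell_i\Big),\qquad\ell_i=\log\frac{2^{i+2}}\delta .
\end{equation}
The terms $i\ge1$ give a dual form of KL-UCB (Capp\'e et al., 2013; Agrawal et al., 2021). The term $i=0$ is tuned to the worst case. Bonuses proportional to $1/n$ were used by Simchi-Levi et al.\ (2022). Our construction of $\phi_0$ adapts the approach of Donoho and Liu (1991) and Juditsky and Nemirovski (2009) to the estimation of linear functionals.

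\begin{theorem}\label{th:quantile}
There is an absolute constant $C$ with the following property. Let $\cF$ be compact and convex, let $L=\log(1/\delta)\ge2$ and $T\ge KL$, and set $m=\min(K,L)$. Then
\[1-\frac3{\sqrt m}\ \le\ \frac{\cQ_\delta(T)}{T\,\omega(KL/T)}\ \le\ 1+C\sqrt{\frac{\log m}m}.\]
Policy \eqref{eq:index}, with suitable scores, satisfies the upper bound. With $\delta=1/T$, the same policy satisfies
\[\limsup_{T\to\infty}\frac{\E_\nu[N_k(T)]}{\log T}\le\frac1{\kinf(\nu_k,\mu^\star)}\]
for every sub-optimal arm of every instance with $\mu^\star<\mu^+$.
\end{theorem}

The proof is in Appendix~\ref{app:quantile}. The error terms are uniform over all families, including heavy-tailed ones.

With $\delta=1/T$, the worst-case expected regret of this policy is $O(T\omega(K\log T/T))$. By concavity, this is $O(T\omega(K/T)\log T)$. Appendix~\ref{app:quantile} also shows that every policy has worst-case expected regret $\Omega(T\omega(K/T))$. So, up to logarithmic factors, a $\sqrt{KT}$ bound is possible exactly when $\omega(x)=O(\sqrt x)$, and it can then be combined with \eqref{eq:BK}. For compact convex families, this identifies the condition sought by Baudry et al.\ (2023), although we use an index policy rather than their randomized ones.

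\section{Conclusion and perspectives}

For compact models and convex criteria, an i.i.d.\ change of measure is the only obstruction to an exponential tail bound on the regret. As a result, the decision-estimation coefficient \eqref{eq:dec} is an exact minimax rate.

Our results do not give the leading constant of the minimax \emph{expected} regret, which corresponds to letting $\lambda\to0$ before $T\to\infty$. Single quantiles in general models also remain open, and Section~\ref{sec:counter} shows that they require a different formula. Finally, our policies use the horizon, and we make no claim about their computational cost.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We first treat linear criteria.

\begin{lemma}\label{lem:linear}
Let $\Theta$ be a compact metric space, and let $\theta\mapsto\nu^\theta\in\cP^K$ and $\theta\mapsto c(\theta)\in\R^K$ be continuous. Then
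\[\limsup_{T\to\infty}\frac1T\inf_\pi\sup_\theta\log\E^\pi_{\nu^\theta}e^{c(\theta)\cdot N(T)}\ \le\ W:=\sup_w\min_k\Big\{\int c_k\,dw-U_k(w)\Big\}.\]
\end{lemma}

\begin{proof}
\emph{Step 1: finite alphabets.} Suppose that $\cX$ is finite and that all $\nu_k^\theta(x)$ are positive. The functions $\ell_\theta(k,x)=c_k(\theta)+\log\nu_k^\theta(x)$ are then bounded in absolute value by some $B$. Fix $\xi>0$. Choose a finite $\Theta_0\subset\Theta$ such that each $\ell_\theta$ is uniformly within $\xi$ of some $\ell_{\theta'}$ with $\theta'\in\Theta_0$.

Run the tilted posterior policy on $\Theta_0$, and let $\bar\ell_t=\sum_\theta w_t(\theta)\ell_\theta$. The $w_t$ are exponential weights for the gains $\ell_\theta(A_t,X_t)$. With the usual choice of $\eta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), every sequence $x_1,\dots,x_T$ and every $\theta\in\Theta$ satisfy
\[\sum_t\ell_\theta(A_t,x_t)\le\sum_t\bar\ell_t(A_t,x_t)+r_T,\qquad r_T=T\xi+B\sqrt{2T\log|\Theta_0|}.\]
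By \eqref{eq:geo}, $\log\sum_xe^{\bar\ell_t(k,x)}=\int c_k\,dw_t-U_k(w_t)$. For $k=A_t$ this is at most $W$. Both $A_t$ and $\bar\ell_t$ are functions of $x_1,\dots,x_{t-1}$. Summing over $x_T$, then over $x_{T-1}$, and so on, we obtain
\[\E_{\nu^\theta}e^{c(\theta)\cdot N(T)}=\sum_{x_1,\dots,x_T}\prod_te^{\ell_\theta(A_t,x_t)}\le e^{r_T}\sum_{x_1,\dots,x_T}\prod_te^{\bar\ell_t(A_t,x_t)}\le e^{r_T+TW}.\]
Since $\xi$ is arbitrary, the lemma holds in this case.

\emph{Step 2: smoothing.} In general, the laws $\nu_k^\theta$ form a tight set. For $n\ge2$, take a compact set of mass at least $1-1/n$ under all of them, and let $\cY_n$ be a finite $1/n$-net of it. Define a Markov kernel from $\cX$ to $\cY_n$ by
\[\Lambda_n(y\mid x)\propto\exp\big(-n\log(n|\cY_n|)\min\{1,\mathrm{dist}(x,y)\}\big).\]
It is continuous in $x$ and bounded away from zero. For $x$ in the compact set, it gives mass at most $1/n$ to the points at distance $2/n$ or more. Hence, if $X\sim\nu_k^\theta$ and $Y\sim\Lambda_n(\cdot\mid X)$,
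\begin{equation}\label{eq:close}
\Pb(\mathrm{dist}(X,Y)\ge2/n)\le2/n .
\end{equation}
A policy can pass its observations through $\Lambda_n$, and Step 1 applies to the laws $\Lambda_n\nu_k^\theta$. So the limit superior in the lemma is at most the corresponding value $W_n$, for every $n$.

\emph{Step 3: $\liminf_nW_n\le W$.} Let $w_n$ be a prior within $1/n$ of optimal for $W_n$. Let $Q_{k,n}$ attain its information $U_{k,n}$ in the smoothed model. Dirac priors show that $W_n\ge-\|c\|_\infty$, so $U_{k,n}\le2\|c\|_\infty+1$. By the chain rule,
\[U_{k,n}=\KL(w_n\otimes Q_{k,n},P_{k,n}),\qquad P_{k,n}(d\theta,dx)=w_n(d\theta)\,(\Lambda_n\nu^\theta_k)(dx).\]
Pass to a subsequence along which $w_n\to w$. For bounded Lipschitz $\psi$, the map $\theta\mapsto\int\psi(\theta,x)\,\nu_k^\theta(dx)$ is continuous. With \eqref{eq:close}, this gives $P_{k,n}\to P_k:=w(d\theta)\nu_k^\theta(dx)$ weakly. In particular, $(P_{k,n})_n$ is tight.

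The last inequality of (F1) and the bound on $U_{k,n}$ now show that $(Q_{k,n})_n$ is tight. Along a further subsequence, $Q_{k,n}\to Q_k$ for every $k$. By lower semicontinuity,
\[U_k(w)\le\KL(w\otimes Q_k,P_k)\le\liminf_nU_{k,n}.\]
Since $W_n\le\int c_k\,dw_n-U_{k,n}+1/n$ for each $k$, we conclude that $\liminf_nW_n\le\min_k\{\int c_k\,dw-U_k(w)\}\le W$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $\Phi^*(\nu,a)=\max_p\{a\cdot p-\Phi(\nu,p)\}$, which is continuous. For $A>0$, convexity of $\Phi$ and the minimax theorem give
\[\Phi_A(\nu,p):=\max_{\|a\|_\infty\le A}\{a\cdot p-\Phi^*(\nu,a)\}=\min_{p'\in\Sigma_K}\{\Phi(\nu,p')+A\|p-p'\|_1\}.\]
Fix $\xi>0$. By uniform continuity, $\Phi-\xi\le\Phi_A\le\Phi$ for large $A$.

Apply Lemma~\ref{lem:linear} with $\Theta=\cM\times[-A,A]^K$ and $c_k(\nu,a)=a_k-\Phi^*(\nu,a)$. By \eqref{eq:weak}, $W\le V(\Phi_A)\le V(\Phi)$. The vector $N(T)$ takes at most $(T+1)^K$ values. Choosing a maximizing $a$ for each of them gives
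\[\E_\nu e^{T\Phi(\nu,N(T)/T)}\le e^{T\xi}(T+1)^K\sup_{\|a\|_\infty\le A}\E_\nu e^{c(\nu,a)\cdot N(T)}.\]
Thus $\limsup_TV_T(\Phi)\le V(\Phi)+\xi$.

For $\Phi(\nu,p)=\lambda\Delta(p,\nu)$, we can also apply the lemma directly with $\Theta=\cM$ and $c_k=\lambda\Delta_k$. This gives $V(\Phi)=\lim_TV_T(\Phi)\le W\le V(\Phi)$, which proves \eqref{eq:dual}.
\end{proof}

\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}

The lower bound is part of Theorem~\ref{th:main}. For the upper bound in case (a), the pieces $\cM_i$ are the non-empty sets of the form $\{\nu\in\cM:\text{arm $i$ is optimal}\}$. If there are fewer than $K$ of them, the bound only improves. In case (b), the pieces are singletons. In both cases each piece is compact and convex, and the gaps are affine on it. Set
\[\eta=\frac{2\epsilon}{2+B},\quad s=\frac\eta{1+\eta},\quad\lambda_1=\frac{1+\epsilon}{1-\epsilon}\lambda,\quad\lambda_2=\frac{1+\epsilon}{(1-\epsilon)^3}\lambda_1,\quad v=(1+\epsilon)\lambda_1\Big(\dec(\lambda_2)+\frac{3D}T\Big).\]
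Note that $s\le\eta\le\epsilon$, $\lambda_1D\le1$ and $\lambda_2\le(1+9\epsilon)\lambda$. For positive weights $w\in\Sigma_J$, let $M(y)=(\sum_iw_iy_i^s)^{1/s}$. This power mean is concave in $y$ and is at most the arithmetic mean.

\begin{lemma}\label{lem:means}
If $\sum_iw_iy_i=1$ and $y_i\ge e^{-B}$ for all $i$, then $1-M(y)\ge(1-\epsilon)\big(1-\prod_iy_i^{w_i}\big)$.
\end{lemma}

\begin{proof}
Let $a(z)=e^z-1-z$. For $z\ge-B$ we have
\[a(sz)\le s^2(1+B/2)\,a(z)\le s\epsilon\,a(z).\]
For $z\ge0$, the first inequality follows from the power series. For $z<0$, it follows from $a(sz)\le s^2z^2/2$ and $a(z)\ge z^2/(2+|z|)$.

Write $M=M(y)\le1$ and $G=\prod_iy_i^{w_i}$. Let $z_i=\log(y_i/M)\ge-B$ and $\bar z=\sum_iw_iz_i$. Since $\sum_iw_ie^{sz_i}=1$,
\[-\bar z=\frac1s\sum_iw_ia(sz_i)\le\epsilon\sum_iw_ia(z_i)=\epsilon\Big(\frac1M-1-\bar z\Big).\]
Also $M-G=M(1-e^{\bar z})\le-M\bar z$. Hence $(1-\epsilon)(M-G)\le\epsilon(1-M)$, which rearranges to the claim.
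\end{proof}

\begin{lemma}\label{lem:round}
For all positive weights $w\in\Sigma_J$, conditions \eqref{eq:B1}--\eqref{eq:B3} have a solution. It can be chosen measurably in $w$.
\end{lemma}

\begin{proof}
\emph{Step 1: minimax.} Consider the pairs $(p,h)$ where $p\in\Sigma_K$, each $h_i(k,\cdot)$ is bounded, continuous and bounded below by a positive constant, and
\[p_k\le\Big(\sum_iw_i\,h_i(k,x)^{-\eta}\Big)^{-1/\eta}\quad\text{for all }k,x .\]
The right side is concave in $h$, so these pairs form a convex set. Define
\[\Psi_i(p,h,\nu)=\lambda_1\Delta(p,\nu)+\sum_k\int h_i(k,\cdot)\,d\nu_k-1,\qquad c_i=\max_{\nu\in\cM_i}\Psi_i(p,h,\nu).\]
With $g_i(k,\cdot)=h_i(k,\cdot)/p_k$ for $p_k>0$, conditions \eqref{eq:B1} and \eqref{eq:B2} hold. Moreover,
\begin{equation}\label{eq:game}
\frac1\eta\log\sum_iw_ie^{\eta c_i}=\max_{u\in\Sigma_J,\ \nu^i\in\cM_i}\Big\{\sum_iu_i\Psi_i(p,h,\nu^i)-\frac{\KL(u,w)}\eta\Big\}.
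\end{equation}
The payoff in braces is continuous in $(u,(\nu^i))$ and affine in $(p,h)$. It satisfies the mixing condition of (F3): mix the vectors $u$, and mix the instances in $\cM_i$ in proportion to their contributions to $u_i$. So we may fix $(u,(\nu^i))$ before choosing $(p,h)$. We will show that the infimum of the payoff is then at most
\[v_0=(1+\epsilon)\lambda_1\big(\dec(\lambda_2)+2D/T\big)<v .\]

\emph{Step 2: choice of the arm.} Let $\bar\nu=\sum_iw_i\nu^i$. Set $\tau=1/T$ in case (a) and $\tau=0$ in case (b). Let $\tilde w$ be the prior with mass $w_i$ on $\tilde\nu^i=(1-\tau)\nu^i+\tau\bar\nu\in\cM$. Comparing arm $k$ with the best arm of $\nu^i$ shows that $\Delta_k(\tilde\nu^i)\ge\Delta_k(\nu^i)-2\tau D$. By \eqref{eq:weak}, some arm $k$ therefore satisfies
\begin{equation}\label{eq:arm}
\bar\Delta-U/\lambda_2\le\dec(\lambda_2)+2D/T,\qquad\text{where }\ \bar\Delta=\sum_iw_i\Delta_k(\nu^i),\quad U=U_k(\tilde w).
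\end{equation}
Let $p$ be the point mass at this arm.

\emph{Step 3: choice of the bets.} Let $f_i=d\nu^i_k/d\bar\nu_k\in[0,1/w_i]$. For $\xi>0$, take
\[h_i(k,\cdot)=\Big(\frac{M(f+\xi)}{f_i+\xi}\Big)^{1-s},\qquad h_i(k',\cdot)=\xi\quad(k'\ne k).\]
Since $\eta(1-s)=s$, we have $\sum_iw_ih_i(k,\cdot)^{-\eta}=1$. To make $h$ continuous, replace each $f_i$ in this formula by continuous functions with the same bounds that converge to it $\bar\nu_k$-almost everywhere. This preserves the constraint, and the integrals converge by bounded convergence.

Now let $\xi\to0$. The limit superior of $\Psi_i(p,h,\nu^i)$ is at most
\[\gamma_i=\lambda_1\Delta_k(\nu^i)-(1-b_i),\qquad b_i=\int M(f)^{1-s}f_i^s\,d\bar\nu_k .\]
H\"older's inequality gives $b_i\in[0,1]$, so $|\gamma_i|\le1$. Also $\sum_iw_ib_i=\int M(f)\,d\bar\nu_k$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the infimum of the payoff is at most
\begin{equation}\label{eq:pay}
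\frac1\eta\log\sum_iw_ie^{\eta\gamma_i}\le\sum_iw_i\big(\gamma_i+\eta|\gamma_i|\big)\le(1+\epsilon)\lambda_1\bar\Delta-(1-\epsilon)\Big(1-\int M(f)\,d\bar\nu_k\Big).
\end{equation}

\emph{Step 4: conclusion.} The densities $\tilde f_i=(1-\tau)f_i+\tau$ are at least $e^{-B}$ in both cases. By concavity, $M(\tilde f)\ge(1-\tau)M(f)+\tau\ge M(f)$. Lemma~\ref{lem:means} and \eqref{eq:geo} give
\[1-\int M(f)\,d\bar\nu_k\ge(1-\epsilon)(1-e^{-U})\ge(1-\epsilon)^2\min(U,2\epsilon).\]
If $U\le2\epsilon$, the right side of \eqref{eq:pay} is at most $(1+\epsilon)\lambda_1(\bar\Delta-U/\lambda_2)$, which is at most $v_0$ by \eqref{eq:arm}. If $U>2\epsilon$, it is at most $(1+\epsilon)\lambda_1D-2\epsilon(1-\epsilon)^3\le0\le v_0$, because $\lambda D\le\epsilon^2$.

So some pair $(p,h)$ satisfies \eqref{eq:B3} strictly. After multiplying $h$ by a constant slightly larger than one, the same pair works for all weights in a neighborhood of $w$. Countably many such neighborhoods cover the open simplex, which gives a measurable choice.
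\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:finite}]
Run the betting policy. Write $p_t$ and $c_{i,t}$ for its choices at round $t$, and $g_{i,t}$ for the realized value of $g_i$. By Cauchy--Schwarz, \eqref{eq:B1} and \eqref{eq:B3}, each round multiplies the sum of the unnormalized weights by at most $e^{\eta v/2}$. Therefore, on every path and for every $i$,
\[\prod_{t=1}^T\frac{e^{c_{i,t}}}{g_{i,t}}\le J^{2/\eta}e^{Tv}.\]
Let $\nu\in\cM_i$ and $S=\sum_t\Delta(p_t,\nu)$. By \eqref{eq:B2} and $1+y\le e^y$, the partial products of $g_{i,t}\,e^{\lambda_1\Delta(p_t,\nu)-c_{i,t}}$ form a supermartingale under $\nu$. With the previous display, this gives $\E_\nu e^{\lambda_1S}\le J^{2/\eta}e^{Tv}$.

It remains to pass from $S$ to $R_T$. We have $\lambda\Delta_k/\epsilon\le\epsilon$, and $e^y\le1+(1+\epsilon)y$ on $[0,\epsilon]$. Conditioning round by round gives $\E_\nu\exp\big(\frac\lambda\epsilon(R_T-(1+\epsilon)S)\big)\le1$. H\"older's inequality with exponents $1/\epsilon$ and $1/(1-\epsilon)$ then yields $\E_\nu e^{\lambda R_T}\le(\E_\nu e^{\lambda_1S})^{1-\epsilon}$. Hence
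\[\frac1\lambda\log\E_\nu e^{\lambda R_T}\le(1+\epsilon)^2\big(T\,\dec(\lambda_2)+3D\big)+\frac{(2+B)\log J}{\epsilon\lambda},\]
which implies the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{th:quantile}}\label{app:quantile}

Let $x=KL/T\le1$ and $r^\star=T\omega(x)$. Let $F_-,F_+\in\cF$ have the smallest and largest means. The law $G=e^{-x}F_-+(1-e^{-x})F_+$ satisfies $\KL(F_-,G)\le x$. So $\omega(x)\ge Dx/2$, that is, $KD\le2r^\star/L$.

\subsection{Lower bound}

We may assume $m>9$. Let $\gamma=m^{-1/2}$, and take $F,G\in\cF$ with $\mu_G>\mu_F$ and $\KL(F,G)\le(1-2\gamma)x$. Fix a policy. Under $Q=(F,\dots,F)$, some arm $j$ has $\E_QN_j(T)\le T/K$. The event $E=\{N_j(T)\le\gamma T\}$ then has $Q$-probability at least $1-\gamma$.

Let $\nu$ be obtained from $Q$ by giving arm $j$ the law $G$. By (F1) and (F2),
\[(1-\gamma)\log\frac1{\Pb_\nu(E)}\le(1-2\gamma)L+\log2<(1-\gamma)L .\]
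So $\Pb_\nu(E)>\delta$, and $R_T\ge(1-\gamma)T(\mu_G-\mu_F)$ on $E$. Optimizing over $F,G$ and using concavity of $\omega$ gives $\cQ_\delta(T)\ge(1-\gamma)(1-2\gamma)r^\star\ge(1-3\gamma)r^\star$.

For the expected regret, take instead $\KL(F,G)\le K/T$ and $E=\{N_j(T)\le3T/4\}$. Then $\Pb_Q(E)\ge1/3$ and $\Pb_\nu(E)\ge(2e)^{-3}$. This gives the bound $\Omega(T\omega(K/T))$ used in Section~\ref{sec:quantile}.

\subsection{Construction of the scores}

Set $\tau=1/m$, $\beta=(m\log m)^{-1/2}$ and $\kappa=(1-\beta)\tau^\beta$. All three lie in $(0,1)$.

\begin{lemma}\label{lem:score}
There are a score $(\phi_0,b_0)$ and a constant $c>0$ such that
\[\sup_{F\in\cF}\E_Fe^{\beta(\phi_0(X)-\mu_F-c)/b_0}\le1,\qquad c+b_0x\le\frac{1+\tau}{\kappa(1-\tau)}\,\omega(x).\]
\end{lemma}

\begin{proof}
By concavity, there are $c',b'>0$ with $\omega(y)\le c'+b'y$ for all $y\ge0$ and $c'+b'x\le(1+\tau)\omega(x)$. Put $(c,b_0)=(c',b')/(\kappa(1-\tau))$, and let
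\[\Psi(F,G,\phi)=\Big[\mu_G+b_0\log\E_Ge^{-\phi/b_0}\Big]+\Big[\frac{b_0}\beta\log\E_Fe^{\beta\phi/b_0}-\mu_F\Big].\]
This function is continuous and concave in $(F,G)$, and convex in $\phi$.

Fix $F$ and $G$. Let $G'=(1-\tau)G+\tau F$, $\rho=dF/dG'\le1/\tau$ and $y=\KL(F,G')$. Since $\E_{G'}\rho=1\le\E_F\rho$, we have $\E_G\rho\le1$. For $z\in[0,1/\tau]$,
\[(1-\beta)z+\beta-z^{1-\beta}\ge\beta\kappa\,(z\log z-z+1).\]
Indeed, both sides and their derivatives vanish at $z=1$, and the second derivatives are ordered. Taking $z=\rho$ and integrating under $G'$ gives $\E_F\rho^{-\beta}\le1-\beta\kappa y$.

Take $\phi=-b_0\log(\rho+\xi)$, approximate it boundedly by continuous functions, and let $\xi\to0$. We obtain
\[\inf_\phi\Psi(F,G,\phi)\le\mu_G-\mu_F-b_0\kappa y\le\frac{\omega(y)-b'y}{1-\tau}\le\frac{c'}{1-\tau}<c .\]
By (F3), some $\phi_0$ satisfies $\max_{F,G}\Psi(F,G,\phi_0)\le c$. Adding a constant to $\phi_0$ does not change $\Psi$, so we may assume that the first bracket has maximum $0$. The second bracket is then at most $c$ for every $F$. These are the two required inequalities.
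\end{proof}

\begin{lemma}\label{lem:dict}
There are scores $(\phi_i,b_i)_{i\ge1}$, depending only on $\cF$, such that
\[\sup_{i\ge1}\frac{y-\E_F\phi_i}{b_i}\ge\kinf(F,y)>0\qquad\text{for all $F\in\cF$ and $y\in(\mu_F,\mu^+)$}.\]
\end{lemma}

\begin{proof}
Fix $F$ and $y$. The function $j(z)=\inf\{\KL(F,G):G\in\cF,\ \mu_G\ge z\}$ is convex and non-decreasing. Mixing $F$ with $F_+$ shows that it is finite for $z<\mu^+$. Hence it is continuous at $y$, and $j(y)=\kinf(F,y)$. By compactness, $j(y)>0=j(\mu_F)$. So $j$ has a subgradient $1/b>0$ at $y$, and
\[\KL(F,G)+(y-\mu_G)/b\ge j(y)\quad\text{for all }G\in\cF .\]
By (F1) and (F3), for each $\xi>0$ there is a bounded continuous $\psi$ such that
\[\E_F\psi+y/b-z_0\ge j(y)-\xi,\qquad\text{where }z_0=\max_G\big\{\log\E_Ge^\psi+\mu_G/b\big\}.\]
With $\phi=b(z_0-\psi)$, the pair $(\phi,b)$ is a score, and $(y-\E_F\phi)/b\ge j(y)-\xi$.

The maps $(F,y)\mapsto(y-\E_F\phi)/b$ are continuous on the separable metric space $\cF\times\R$. By Lindel\"of's theorem, countably many of them have the same pointwise supremum as the whole collection.
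\end{proof}

\subsection{Regret bounds}

Run \eqref{eq:index} with these scores, and fix an optimal arm. For each $i$, Ville's inequality shows that the sums $\sum_{s\le n}(\mu^\star-\phi_i(X_s))$ over the samples of this arm ever exceed $b_i\ell_i$ with probability at most $e^{-\ell_i}$. Since $\sum_ie^{-\ell_i}\le\delta/2$, there is an event $\mathcal G$ of probability at least $1-\delta/2$ on which its index never falls below $\mu^\star$. On $\mathcal G$, an arm $k$ with $n\ge1$ samples is pulled again only if
\begin{equation}\label{eq:pull}
\sum_{s=1}^n\big(\mu^\star-\phi_i(X_{k,s})\big)\le b_i\ell_i\qquad\text{for all }i\le T .
\end{equation}

\paragraph{Worst case} Let $Z_k=\sup_{n\ge0}\frac\beta{b_0}\sum_{s\le n}(\phi_0(X_{k,s})-\mu_k-c)$. These variables are independent, and $\Pb(Z_k>z)\le e^{-z}$ by Lemma~\ref{lem:score} and Ville's inequality. So $\E e^{Z_k/2}\le2$, and $\sum_kZ_k\le2(K+\ell_0)$ with probability at least $1-\delta/4$.

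On $\mathcal G$, apply \eqref{eq:pull} with $i=0$ and $n=N_k(T)-1$. This gives $n\Delta_k\le b_0\ell_0+nc+b_0Z_k/\beta$, which is also true for $n=0$. Sum over $k$ and use $\ell_0\le L+2\le2L$. With probability at least $1-\delta$,
\begin{align*}
R_T&\le KD+Tc+Kb_0\ell_0+\frac{2b_0}\beta(K+\ell_0)\\
&\le KD+T(c+b_0x)\Big(1+\frac2m+\frac6{\beta m}\Big)
\le r^\star\Big[\frac2m+\frac{1+\tau}{\kappa(1-\tau)}\Big(1+\frac2m+\frac6{\beta m}\Big)\Big].
\end{align*}
Since $1/(\beta m)=\beta\log(1/\tau)=\sqrt{\log m/m}$, the last bracket is at most $1+C\sqrt{\log m/m}$ for an absolute constant $C$.

\paragraph{Fixed instance} Let $\delta=1/T$. Fix $\xi>0$ and an index $i\ge1$ with $a=\mu^\star-\E_{\nu_k}\phi_i>0$. For $n\ge(1+\xi)b_i\ell_i/a$, Hoeffding's inequality bounds the probability of the $i$-th inequality in \eqref{eq:pull} by $e^{-c''n}$, where $c''>0$ does not depend on $T$. The complement of $\mathcal G$ contributes at most $T\delta/2$ expected pulls. So, for $T\ge i$,
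\[\E_\nu N_k(T)\le(1+\xi)\frac{b_i}a\log T+O(1).\]
Letting $\xi\to0$ and optimizing over $i$ with Lemma~\ref{lem:dict} completes the proof.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

S. Agrawal, S. Juneja and W. Koolen. Regret minimization in heavy-tailed bandits. \emph{COLT}, 2021.

D. Baudry, K. Suzuki and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.

D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.

R. Bongole, A. Zamani, T. Oechtering and M. Skoglund. Risk level dependent minimax quantile lower bounds for interactive statistical decision making. arXiv:2510.05808, 2025.

A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.}, 1996.

O. Capp\'e, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.}, 2013.

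N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge, 2006.

F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction. \emph{NeurIPS}, 2024.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 1991.

P. Dupuis and R. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci.}, 1953.

L. Fan and P. Glynn. The fragility of optimized bandit algorithms. \emph{Oper. Res.}, 2025.

D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.

D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. \emph{COLT}, 2023.

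A. Garivier, H. Hadiji, P. M\'enard and G. Stoltz. KL-UCB-switch. \emph{JMLR}, 2022.

F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami. Umlaut information. Preprint, 2025.

P. Gupta, A. Sethi and S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 2009.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.

J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.

T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge, 2020a.

T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020b.

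P. M\'enard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.

S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.

D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. \emph{Oper. Res.}, 2018.

D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. \emph{NeurIPS}, 2022.

D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.

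T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM J. Math. Data Sci.}, 2022.
}
\end{document}
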